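\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bi}{\bm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Exact separability of ordinal quasi-symmetry\\ and a sharp dimension threshold for multi-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $r^T$ table of $n$ matched ordinal observations, complete symmetry decomposes into ordinal quasi-symmetry based on an $f$-divergence and marginal moment equality. The corresponding likelihood ratio statistics are known to be asymptotically additive when the table size is fixed and symmetry holds. This paper determines how far these two restrictions can be removed. For the Pearsonian divergence, additivity is exact for every observed table. With at least three distinct scores, no other model in the family is even asymptotically additive at all distributions. For every smooth $f$, the error under symmetry is $O_p(T/\sqrt n)$ whenever $T=o(\sqrt n)$, although almost all cells may be empty and the likelihood need not be concave. We obtain the normal limit of this error as $T$ grows. For the classical ordinal quasi-symmetry model, the error vanishes if and only if $T=o(\sqrt n)$.
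\end{abstract}

\section{Introduction}

Contingency tables with a common classification on every axis arise when the same ordinal scale is used repeatedly, as in crossover trials and questionnaires. The responses of one subject are usually strongly associated, and the natural question is whether they are interchangeable. If they are not, one would like to know which kind of asymmetry is responsible.

Let $(X_1,\dots,X_T)$, $T\ge2$, be responses with categories $1,\dots,r$ and scores $u_1\le\dots\le u_r$, where $u_1<u_r$. Write $\pi_{\bi}$ for the probability of the cell $\bi=(i_1,\dots,i_T)$. We call the set $A(\bi)$ of rearrangements of $\bi$ its \emph{orbit}. The \emph{complete symmetry} (S) model states that $\pi$ is constant on each orbit. The \emph{marginal homogeneity} (MH) model states that the $X_t$ have a common distribution. The weaker \emph{marginal moment equality} (ME) model is
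\[
\E(u_{X_1})=\dots=\E(u_{X_T}).
\]
The \emph{ordinal quasi-symmetry} (OQS) model is $\log\pi_{\bi}=\sum_t\beta_tu_{i_t}+\lambda_{A(\bi)}$ \citep{Ag}. Its generalization based on an $f$-divergence, OQS$[f]$, is recalled in Section~\ref{model}. The choice $f(x)=x\log x$ gives OQS, and $f(x)=(x-1)^2$ gives the Pearsonian OQS (POQS) model.

\citet{Ca} decomposed S into quasi-symmetry and MH, and \citet{BD} treated multi-way tables. \citet{Ai} and \citet{DS} explained why one wants the test statistics to add up in such a decomposition, and \citet{TT} proved asymptotic additivity for quasi-symmetry. Models based on $f$-divergence are due to \citet{KP} and \citet{KA}. Let $G^2(\mathrm M)$ be the likelihood ratio statistic of a model M, and put
\[
R_f=G^2(\mathrm S)-G^2(\mathrm{OQS}[f])-G^2(\mathrm{ME}).
\]
Extending the two-way result of \citet{STT}, \citet[Theorems 2 and 3]{OTa} proved that S is the intersection of OQS$[f]$ and ME, and that these two hypotheses are separable:
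\begin{equation}\label{old}
R_f=o_p(1)\quad\text{under S, with $r$, $T$ and $\pi$ fixed.}
\end{equation}
\citet{OTb} considered analogous decompositions involving second moments.

The two restrictions in \eqref{old} matter. A decomposition is most useful when S fails. Moreover, the argument for \eqref{old} needs large expected counts in all cells, whereas twenty items on a five-point scale already give about $10^{14}$ cells. Exact additivity is known for some two-way models with closed-form estimates \citep{Re,TM}, and \citet{OTa} observed it numerically for POQS without a proof. For sparse tables, \citet{Ha} studied comparisons of nested log-linear models. In growing dimension, \citet{Po} treated likelihood ratios in exponential families, and \citet{HMV} and \citet{CPQ} treated empirical likelihood. The normal limits in these last three papers concern the scale of the standard deviation of a statistic, which here is $\sqrt T$. Separability requires an error of $o_p(1)$, and OQS$[f]$ is in general not an exponential family.

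This paper has three aims. The first is to prove that $R_f=0$ for POQS in every table, and to characterize the functions $f$ for which ``under S'' can be deleted from \eqref{old} (Theorems~\ref{exact} and~\ref{unique}). The second, which is the main part, is to prove \eqref{old} for every smooth $f$ and every $T=o(\sqrt n)$, together with the order and the limiting distribution of $R_f$ (Theorem~\ref{main}). The third is to show that $T=o(\sqrt n)$ is necessary for the OQS model (Theorem~\ref{sharp}).

Section~\ref{model} describes the likelihood. Section~\ref{iff} treats exact separability, and Section~\ref{gof} treats large sparse tables. Section~\ref{emp} revisits two data sets, and Section~\ref{fin} concludes.

\section{Likelihood of ordinal quasi-symmetry based on $f$-divergence}\label{model}

Throughout, $f$ is strictly convex and differentiable on $(0,\infty)$, is five times continuously differentiable near $1$, and satisfies $f''(1)>0$. Put $F=f'$. Let $\av{\cdot}$ denote the average over an orbit, and let $\pi^S_{\bi}$ be the average of $\pi$ over $A(\bi)$. The OQS$[f]$ model is
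\begin{equation}\label{def}
F(\pi_{\bi}/\pi^S_{\bi})=\beta_1u_{i_1}+\dots+\beta_Tu_{i_T}+\psi_{A(\bi)}\quad\text{for all }\bi .
\end{equation}
We regard each model as a set of positive probability vectors. For observed frequencies $n_{\bi}$ with total $n$, we set
\[
G^2(\mathrm M)=2\inf_{\pi\in\mathrm M}\sum_{\bi}n_{\bi}\log\frac{n_{\bi}}{n\pi_{\bi}},
\]
where terms with $n_{\bi}=0$ are omitted. Thus all likelihoods are maximized globally, and fitted values may lie in the closure of the model.

Increasing affine changes of the scores or of $F$ do not change the models. We therefore assume $u_1=0$, $u_r=1$, $F(1)=0$ and $F'(1)=1$. Let $g=F^{-1}$, extended by $0$ to the left of the range of $F$ and by $+\infty$ to the right. Then $g:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, $g(0)=g'(0)=1$, and
\[
a:=g''(0)=-f'''(1)/f''(1).
\]
The Pearsonian, Kullback--Leibler, Hellinger, Jensen--Shannon and reverse Kullback--Leibler divergences have $a=0,\,1,\,3/2,\,3/2$ and $2$, respectively.

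Let $H=\{\beta\in\mathbb R^T:\sum_t\beta_t=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and put $x(\bi)=\Pi(u_{i_1},\dots,u_{i_T})^\top$. Then $\av{x}=0$ on each orbit. Since $\sum_tu_{i_t}$ is constant on orbits, \eqref{def} becomes
\[
\pi_{\bi}=\pi^S_{\bi}\rho_\beta(\bi),\qquad
\rho_\beta(\bi)=g\bigl(\beta^\top x(\bi)+\psi_{A(\bi)}\bigr),\qquad \beta\in H,
\]
with $\av{\rho_\beta}=1$ on every orbit. Let $\mathcal B_f$ be the set of $\beta$ for which this normalization is possible with $0<\rho_\beta<\infty$ in all cells. For such $\beta$, monotonicity determines the constants $\psi_A$ uniquely. Any positive symmetric probability vector $\pi^S$ can be combined with any $\beta\in\mathcal B_f$, so the two factors can be maximized separately. This gives the following lemma.

\begin{lem}\label{profile}
Let $\ell_f(\beta)=\sum_{\bi}n_{\bi}\log\rho_\beta(\bi)$. Then $G^2(\mathrm S)-G^2(\mathrm{OQS}[f])=2\sup_{\mathcal B_f}\ell_f$.
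\end{lem}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of absolute values, and $\|\cdot\|$ for the operator norm. The subscript P indicates the Pearsonian case, in which $\rho_\beta=1+\beta^\top x$. The extreme values of $\beta^\top x(\bi)$ over all cells are $\pm|\beta|_1/2$, and hence $\mathcal B_{\mathrm P}=\{\beta\in H:|\beta|_1<2\}$.

\section{Necessary and sufficient condition for exact separability}\label{iff}

We begin with a more general pair of models. Let $\mathcal V$ be a linear space of arrays $v=(v_{\bi})$ with $\av v=0$ on every orbit, and define
\[
\mathrm P_{\mathcal V}:\ \pi_{\bi}=\pi^S_{\bi}(1+v_{\bi})\ \text{for some }v\in\mathcal V,
\qquad
\mathrm M_{\mathcal V}:\ \sum_{\bi}\pi_{\bi}v_{\bi}=0\ \text{for all }v\in\mathcal V .
\]
For $\mathcal V=\{\beta^\top x:\beta\in H\}$ these are POQS and ME. We show that fitting $\mathrm P_{\mathcal V}$ is the dual problem of fitting $\mathrm M_{\mathcal V}$. Duality for linearly constrained multinomial likelihoods is known: see \citet{ED}, and \citet{GS} for empty cells. The reading of such a dual objective as a likelihood goes back to \citet{My}. What we add is its identification with the Pearsonian model, and we include the short argument in full.

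The polytope $\{v\in\mathcal V:1+v\ge0\}$ is compact because $\av v=0$. Let $\hat v$ maximize $\sum n_{\bi}\log(1+v_{\bi})$ on it, and call the maximum $\hat\ell$. As in Lemma~\ref{profile},
\[
G^2(\mathrm S)-G^2(\mathrm P_{\mathcal V})=2\hat\ell .
\]
We have $1+\hat v_{\bi}>0$ whenever $n_{\bi}>0$. The Karush--Kuhn--Tucker conditions provide $\lambda_{\bi}\ge0$ with $\lambda_{\bi}(1+\hat v_{\bi})=0$ such that the array
\[
m_{\bi}=\frac{n_{\bi}}{1+\hat v_{\bi}}+\lambda_{\bi}\qquad(0/0=0)
\]
is orthogonal to $\mathcal V$. Since $m_{\bi}(1+\hat v_{\bi})=n_{\bi}$, summation gives $\sum m_{\bi}=n$. Mixing $m/n$ with a vanishing proportion of the uniform distribution shows that $G^2(\mathrm M_{\mathcal V})\le2\hat\ell$.

Conversely, if $\pi$ satisfies $\mathrm M_{\mathcal V}$, then $\pi_{\bi}(1+\hat v_{\bi})$ is a probability vector. Therefore
\[
\sum_{\bi}n_{\bi}\log\frac{n_{\bi}}{n\pi_{\bi}}-\hat\ell
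=\sum_{\bi}n_{\bi}\log\frac{n_{\bi}}{n\pi_{\bi}(1+\hat v_{\bi})}\ge0 .
\]
We have proved the following theorem.

\begin{thm}\label{exact}
For every observed table, with or without empty cells, $G^2(\mathrm S)=G^2(\mathrm P_{\mathcal V})+G^2(\mathrm M_{\mathcal V})$. In particular,
\[
G^2(\mathrm S)=G^2(\mathrm{POQS})+G^2(\mathrm{ME}).
\]
\end{thm}

Subtracting orbit averages from the indicators of $\{i_t=j\}$ gives a space for which $\mathrm M_{\mathcal V}$ is MH and $\mathrm P_{\mathcal V}$ is Pearsonian quasi-symmetry. The scores and their products similarly give the Pearsonian model of \citet{OTb}. For $T=2$, the array $\operatorname{sign}(j-i)$ gives the partition of \citet{Re}, and its restrictions to the sets $|j-i|=k$ give that of \citet{TM}. For general $f$, Theorem~\ref{exact} and Lemma~\ref{profile} yield
\begin{equation}\label{R}
R_f=G^2(\mathrm{POQS})-G^2(\mathrm{OQS}[f])=2\sup\ell_f-2\sup\ell_{\mathrm P}.
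\end{equation}

We next ask which other $f$ are separable outside S. Fix $r$ and $T$, and suppose that some score $u$ lies in $(0,1)$. Put
\[
J(z)=F(1+z)\quad(T\ge3),\qquad J(z)=\tfrac12\{F(1+z)-F(1-z)\}\quad(T=2).
\]
Let $D_f(\pi)$ be the infimum of $\sum\pi_{\bi}\log(\pi_{\bi}/q_{\bi})$ over $q$ in OQS$[f]$. It is continuous at positive $\pi$, because changing each $\pi_{\bi}$ by a factor in $[1-\epsilon,1+\epsilon]$ changes $\inf_q\sum\pi_{\bi}\log(1/q_{\bi})$ by such a factor. Hence, under sampling from $\pi$,
\begin{equation}\label{limit}
R_f/n\longrightarrow2\{D_{\mathrm P}(\pi)-D_f(\pi)\}\quad\text{in probability}.
\end{equation}

Assume that this limit is always zero. Then every $\pi$ in POQS is a limit of members of OQS$[f]$. Since \eqref{def} requires $F(\pi/\pi^S)$ to lie in a fixed linear space, $\pi$ itself satisfies \eqref{def}, with coefficients $\gamma_t$, say. Take the POQS parameter $\beta=(z,-z,0,\dots,0)^\top$ with $|z|<1$. Consider an orbit in which one response has score $c\in\{u,1\}$ and the others are in category $1$. Comparing the cells where that response is first and last gives $J(cz)=c\,\gamma$, where $\gamma$ is $\gamma_1-\gamma_T$ for $T\ge3$ and half of it for $T=2$. Thus $J(uz)=uJ(z)$ for all $|z|<1$, and
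\[
J(z)=\lim_{k\to\infty}u^{-k}J(u^kz)=z .
\]

Conversely, assume that $J(z)=z$ on $(-1,1)$. If $T=2$, then $\pi/\pi^S$ has the values $1\pm z$ on an off-diagonal orbit, and \eqref{def} says that $J(z)=\beta^\top x$. This is POQS. If $T\ge3$ and $|\beta|_1<2$, then $\rho_\beta=1+\beta^\top x$. It remains to exclude $\beta\in\mathcal B_f$ with $d=|\beta|_1/2\ge1$. Take an orbit on which $y=\beta^\top x+d\in[0,2d]$ attains $0$. Positivity of $\rho_\beta$ forces $\psi>d-1$, so that
\[
\rho_\beta\ge g(y-1)\ge\min(y,2)\ge y/d ,
\]
with $\rho_\beta>y/d$ where $y=0$. As $\av y=d$, this contradicts $\av{\rho_\beta}=1$. Together with \eqref{R}, these arguments give the following theorem.

\begin{thm}\label{unique}
Fix $r$ and $T$, and let the scores take at least three distinct values. The following are equivalent.
\begin{enumerate}
\item[(a)] $R_f=0$ for every observed table.
\item[(b)] $R_f=o_p(n)$ under every positive $\pi$.
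\item[(c)] $J(z)=z$ for $|z|<1$. For $T\ge3$, this means that $f$ is quadratic on $(0,2)$.
\item[(d)] The OQS$[f]$ and POQS models coincide.
\end{enumerate}
\end{thm}

\citet[Sec.~4]{OTa} remark that the assumption of S can be dropped when $f(x)=x\log x$. For the likelihood ratio statistics this is not so. Condition (c) fails, and by \eqref{limit} there are distributions under which $|R_f|$ grows linearly in $n$.

\section{Goodness-of-fit test for large sparse tables}\label{gof}

In this section $r$, the scores and $f$ are fixed, while $T$ and $\pi$ may depend on $n$. The true distribution $\pi$ is constant on orbits and may have zero cells. Let $I_1,\dots,I_n$ be independent cells drawn from $\pi$, and put $x_k=x(I_k)$. The within-subject variance $s^2=|x|^2/(T-1)\le1$ is constant on orbits. Write $s_k^2$ for its value at $I_k$, and put $\nu_1=\E s_k^2$ and $\nu_2=\E s_k^4$. Our only further assumption is that the responses do not become identical:
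\begin{equation}\label{nd}
\nu_1=\tfrac12\E(u_{X_1}-u_{X_2})^2\ge\nu_0>0 .
\end{equation}
This is automatic for a fixed positive $\pi$.

Positive constants $c,C$ may change from line to line. They depend only on $r$, the scores, $f$, $\nu_0$ and, where one is assumed, an upper bound for $T^2/n$. We abbreviate ``with probability tending to one'' by w.h.p. For $\beta\in H$ we write $b=|\beta|$ and $y_k=\beta^\top x_k$. On an orbit we write $Y=\beta^\top x$, $\sigma^2=s^2b^2$ and $\mu=\av{Y^3}$, with a subscript $k$ for the orbit of $I_k$.

By \eqref{R}, we must compare two maxima. The main difficulty is that $\ell_f$ need not be concave and that $\rho_\beta$ can be exponentially large in $T$. Sections~\ref{s1}--\ref{s3} locate the global maximum, and the remaining subsections evaluate it.

\subsection{Bounds for the scores}\label{s1}

Given its orbit, $I_k$ is uniformly distributed. On every orbit, for $\theta\in H$,
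\begin{equation}\label{sg}
\av x=0,\qquad\av{xx^\top}=s^2\Pi,\qquad\av{\exp(\theta^\top x)}\le\exp(|\theta|^2/4).
\end{equation}
The equalities follow from exchangeability. For the inequality, reveal the responses one at a time. The $t$th martingale increment of $\theta^\top x$ lies in an interval of length $|\theta_t-\bar\theta_t|$, where $\bar\theta_t$ is the mean of $\theta_{t+1},\dots,\theta_T$. Helmert's identity
\[
\sum_{t<T}\frac{T-t}{T-t+1}(\theta_t-\bar\theta_t)^2=|\theta|^2
\]
bounds the sum of the squared lengths by $2|\theta|^2$, and Hoeffding's lemma applies. In particular, $\av{|\theta^\top x|^p}\le C_p|\theta|^p$, and $\av{\exp\{c(\theta^\top x)^2\}}\le2$ for unit $\theta$.

Define
\[
Z=\sum_kx_k,\qquad N=\sum_ks_k^2,\qquad\Delta_k=x_kx_k^\top-s_k^2\Pi,\qquad\Delta=\sum_k\Delta_k,
\]
\[
\Lambda=1+\frac{|Z|+|\sum_ks_k^2x_k|+\|\Delta\|}{\sqrt{nT}},\qquad h(m)=m\log\frac{en}m,\quad h(0)=0 .
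\]
The function $h$ is increasing on $[0,n]$, with $h(m)\ge m$ and $\binom nm\le e^{h(m)}$. By Chebyshev's inequality, $N/(n\nu_1)\to1$ in probability. Also, $|Z|^2=\sum_k|x_k|^2+\sum_{j\ne k}x_j^\top x_k$ has mean $n(T-1)\nu_1$ and variance at most $C(nT^2+n^2T)$. Hence
\begin{equation}\label{Z}
|Z|^2/(nT\nu_1)\to1\ \text{in }L^2\quad\text{if }T\to\infty .
\end{equation}

Let $T\le n$. The unit sphere of $H$ has a $1/4$-net of at most $9^T$ points, on which norms of vectors and symmetric matrices are attained within a factor of two \citep[Ch.~4]{Ve}. By \eqref{sg} and Bernstein's inequality at each net point,
\[
\Pr(\Lambda>\lambda)\le C9^Te^{-c\lambda T}\qquad(\lambda\ge2).
\]
Similarly, the probability that $\sum_{k\in K}(\theta^\top x_k)^2>C\{T+h(m)\}$ for some net point $\theta$ and some set $K$ of size $m$ is at most $9^Te^{h(m)}2^me^{-cC\{T+h(m)\}}$. For large $C$ this is at most $e^{-h(m)}$, and $\sum_{m=1}^ne^{-h(m)}\to0$. This gives the following lemma.

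\begin{lem}\label{sample}
Let $T\le n$. Then $\Lambda=O_p(1)$, and $\Lambda\le C$ w.h.p.\ if $T\to\infty$. Moreover, w.h.p., for all $\beta\in H$ and $K\subset\{1,\dots,n\}$,
\begin{equation}\label{sub}
\sum_{k\in K}y_k^2\le Cb^2\{T+h(\#K)\}.
\end{equation}
\end{lem}

By \eqref{sub}, the $j$th largest $y_k^2$ is at most $Cb^2\{T/j+\log(en/j)\}$. Thus $\sum y_k^4\le Cb^4(T^2+n)$. When $T^2=O(n)$, H\"older's inequality then gives
\begin{equation}\label{mom}
\sum_k|y_k|^p\le Cnb^p\qquad(p=2,3,4;\ \beta\in H).
\end{equation}

\subsection{Ranks within orbits}

Let $U_k(\beta)$ be the proportion of cells in the orbit of $I_k$ for which $\beta^\top x\ge y_k$. On that orbit $\rho_\beta$ is increasing in $\beta^\top x$ and has average one. Hence, whatever $f$ is,
\begin{equation}\label{env}
\rho_\beta(I_k)\le1/U_k(\beta)\le r^T .
\end{equation}
We bound sums of $\log(1/U_k)$ uniformly in $\beta$, assuming $T\le\sqrt n$. Two standard facts are used. First, the upper-tail proportion $U$ of a uniformly chosen member of a finite list satisfies $\Pr(U\le t)\le t$, so $\E U^{-1/2}\le2$. Second, $q$ linear forms on $\mathbb R^p$ have at most $\sum_{j\le p}2^j\binom qj\le(2q+1)^p$ sign patterns. Put $L=n^{3/8}$.

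\emph{Indices with $U_k\ge e^{-L}$.} We use an auxiliary sample in the manner of \citet{VC}. Let $d=\lceil e^L\rceil$. Extend each $I_k$ to a list of $d$ cells by independent uniform draws from its orbit, and let $\tilde U_k(\beta)$ be the proportion of that list with $\beta^\top x\ge y_k$. Put
\[
\Gamma=\sup_{\beta,K}\Bigl\{\frac12\sum_{k\in K}\log\frac1{\tilde U_k(\beta)}-3h(\#K)\Bigr\}.
\]
Given the unordered lists, the $I_k$ are independent uniform members of them, and $\beta$ can rank the lists in at most $(2nd^2+1)^T$ ways. Consequently,
\[
\E e^\Gamma\le(2nd^2+1)^T\sum_{m=0}^n\binom nm2^me^{-3h(m)}\le2(2nd^2+1)^T\le\exp(Cn^{7/8}).
\]
Let $\Gamma_0$ be defined like $\Gamma$, with $U_k+e^{-L}$ in place of $\tilde U_k$. The conditional mean of $\tilde U_k$ given the data is at most $U_k+e^{-L}$. Jensen's inequality therefore gives $\Gamma_0\le\E(\Gamma\mid I_1,\dots,I_n)$ and $\E e^{\Gamma_0}\le\E e^\Gamma$. Thus $\Gamma_0\le Cn^{7/8}$ w.h.p. Since $U_k+e^{-L}\le2U_k$ for the present indices, their contribution to $\sum_{k\in K}\log(1/U_k)$ is at most $C\{h(\#K)+n^{7/8}\}$.

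\emph{Indices with $U_k<e^{-L}$.} Let $B=\lceil n^{1/4}\rceil$, and divide the $T$ responses into at most $B$ blocks of size at most $B$. Let $q_k$ be the proportion of the orbit that has the same category counts as $I_k$ in every block. There are at most $(B+1)^{rB}$ possible collections of counts, so $\E q_k^{-1/2}\le(B+1)^{rB}$.

Let $U_{kj}(\beta)$ be the analogue of $U_k$ for rearrangements of block $j$, based on the partial sum of $\beta_tu_{i_t}$ over that block. Given the counts, the blocks are independent and uniformly arranged. Hence
\[
U_k\ge q_k\prod_jU_{kj},\qquad
\E\Bigl(q_k\prod_jU_{kj}\Bigr)^{-1/2}\le(B+1)^{rB}2^B\le\exp(Cn^{1/4}\log n).
\]
As a function of the cell, the lower bound depends on $\beta$ only through the ordering of the at most $r^B$ partial sums in each block. There are at most $(2r^{2B}+1)^{B^2}\le\exp(Cn^{3/4})$ such orderings. By Markov's inequality and independence, the probability that some $\beta$ has $m$ indices with $U_k<e^{-L}$ is at most
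\[
\exp(Cn^{3/4})\bigl\{n\exp(-L/2+Cn^{1/4}\log n)\bigr\}^m .
\]
This tends to zero for $m=\lceil C'n^{3/8}\rceil$ with $C'$ large. Each such index contributes at most $T\log r$, so together they contribute at most $Cn^{7/8}$. We have proved the following lemma.

\begin{lem}\label{rank}
If $T\le\sqrt n$, then w.h.p., for all $\beta\in H$ and $K\subset\{1,\dots,n\}$,
\[
\sum_{k\in K}\log\frac1{U_k(\beta)}\le C\{h(\#K)+n^{7/8}\}.
\]
\end{lem}

\subsection{Location of the global maximum}\label{s3}

Assume $T^2\le\varepsilon_0n$, where $\varepsilon_0\le1$ is a small constant chosen below. We work on the events of Lemmas~\ref{sample} and~\ref{rank}, with $N\ge n\nu_0/2$ and $\|\Delta\|=o(n)$. We bound $\ell_f(\beta)$ for $\beta\in\mathcal B_f$ in three ranges of $b$.

\emph{The range $0<b\le b_0$.} For a large $C$, we have $g(z)\ge1+z+az^2/2-C|z|^3$ for all real $z$. Indeed, Taylor's theorem gives this near zero, and the right side is negative elsewhere. Put $\psi^+=-a\sigma^2/2+C_1b^3$, where $C_1\ge1$ and $C_1b_0\le1$. By \eqref{sg},
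\[
\av{g(Y+\psi^+)}\ge1+C_1b^3-Cb^3,
\]
with $C$ independent of $C_1$. Choosing $C_1>C$ shows that $\psi\le\psi^+$ on every orbit.

Let $\delta>0$ be small, let $b_0\le\delta$, and put $p_k=y_k+(a-1)y_k^2/2-a\sigma_k^2/2$. Since $\log g(z)=z+(a-1)z^2/2+O(|z|^3)$ near zero,
\[
\log\rho_\beta(I_k)\le p_k+C(\delta y_k^2+b^3)\quad\text{if }|y_k|\le\delta .
\]
On $K=\{k:|y_k|>\delta\}$ we use \eqref{env} and $|p_k|\le Cy_k^2/\delta$. As $\sum_kp_k=\beta^\top Z-Nb^2/2+(a-1)\beta^\top\Delta\beta/2$, it follows that
\begin{equation}\label{small}
\ell_f(\beta)\le b|Z|-\Bigl\{\frac{\nu_0}4-C\delta-o(1)\Bigr\}nb^2+\frac C\delta\sum_{k\in K}y_k^2+\sum_{k\in K}\log\frac1{U_k}.
\end{equation}
Fix $\delta$ so that $C\delta\le\nu_0/16$ here.

Suppose that $m=\#K\ge1$. By \eqref{sub}, $m\delta^2\le Cb^2\{T+h(m)\}$. Thus, for a constant $\kappa>0$ depending on $\delta$,
\[
m\le b^2T/\kappa\qquad\text{or}\qquad m\le en\exp(-\kappa/b^2).
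\]
In the first case, \eqref{env} bounds the last sum in \eqref{small} by $mT\log r\le(\varepsilon_0\kappa^{-1}\log r)nb^2$. In the second case, $m\ge1$ forces $b^2\ge\kappa/\log(en)$. For $b_0^2\le\kappa$, Lemma~\ref{rank} then bounds that sum by
\[
C\{en\kappa b^{-2}e^{-\kappa/b^2}+n^{7/8}\}\le\{C\kappa b^{-4}e^{-\kappa/b^2}+o(1)\}nb^2 .
\]
In both cases $\{T+h(m)\}/n$ is arbitrarily small for small $b_0$ and large $n$, so \eqref{sub} controls the other sum in \eqref{small}. We can therefore fix $b_0$ and $\varepsilon_0$ so that, for large $n$,
\begin{equation}\label{loc}
\ell_f(\beta)\le b|Z|-\nu_0nb^2/8\qquad(b\le b_0).
\end{equation}

For the other two ranges, call an orbit and its observations \emph{good} if $s^2\ge\nu_0/2$. By \eqref{nd}, w.h.p.\ the number $n'$ of good observations is at least $\nu_0n/4$. On a good orbit, $\av Y=0$, $\av{Y^2}\ge cb^2$ and $\av{Y^4}\le Cb^4$. By H\"older's inequality, the positive and negative parts of $Y$ both have average at least $cb$. The Paley--Zygmund inequality gives $c_1>0$ such that
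\begin{equation}\label{spread}
\text{each of }\{Y\ge c_1b\}\text{ and }\{Y\le-c_1b\}\text{ contains a proportion at least $c_1$ of the orbit.}
\end{equation}

\emph{The range $b\ge b_1$.} On a good orbit, \eqref{spread} gives $g(c_1b+\psi)\le1/c_1$, and so $\psi\le F(1/c_1)-c_1b$. Let $m$ be the number of good observations with $y_k\le c_1b/2$. The sum of the good $x_k$ has mean square norm at most $nT$, and is therefore $o_p(n)$. By \eqref{mom} and the Cauchy--Schwarz inequality, uniformly in $\beta$,
\[
o_p(n)\,b\ge\sum_{k\ \mathrm{good}}y_k\ge(n'-m)c_1b/2-C\sqrt{mn}\,b .
\]
Thus w.h.p.\ $m\ge c_2n$ for all $\beta\ne0$. Each of these $m$ observations has $\rho_\beta(I_k)\le g(F(1/c_1)-c_1b/2)$, which tends to zero as $b\to\infty$. By Lemma~\ref{rank}, all other observations contribute at most $Cn$ to $\ell_f$. Hence $\ell_f(\beta)<0$ for $b\ge b_1$, where $b_1$ is a large constant.

\emph{The range $b_0\le b\le b_1$.} For $M\ge2$, let $\rho^M_\beta=\min\{M,\max(\rho_\beta,1/M)\}$. Then $\av{\rho^M_\beta}\le1+1/M$. By \eqref{spread}, $|Y+\psi|\ge c_1b_0$ on a proportion at least $c_1$ of each good orbit. There $\rho^M_\beta$ stays outside a neighbourhood of $1$ that does not depend on $M$. The function $z-1-\log z$ is nonnegative and is bounded away from zero outside that neighbourhood. Hence, given the orbits,
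\[
\ell^M(\beta)=\sum_k\log\rho^M_\beta(I_k)
\]
has mean at most $(1/M-c_3)n$, with $c_3>0$ independent of $M$.

For $K=\{k:\rho_\beta(I_k)>M\}$, \eqref{env} and Lemma~\ref{rank} give $\#K\le Cn/\log M$. Applying the lemma again, we can fix $M\ge4/c_3$ so large that $\ell_f\le\ell^M+c_3n/4$ for large $n$.

For $\beta,\beta'\in\mathcal B_f$, the values of $\beta^\top x$ and $\beta'^\top x$ differ by at most $\sqrt T|\beta-\beta'|$. By monotonicity, so do the corresponding constants $\psi$. The logarithm of the truncated $g$ is uniformly continuous on $\mathbb R$. Thus the present part of $\mathcal B_f$ contains a deterministic net of $(C\sqrt T)^T=e^{o(n)}$ points that approximates $\ell^M$ within $c_3n/8$. At each net point, Hoeffding's inequality shows that $\ell^M$ exceeds its conditional mean by $c_3n/8$ with probability at most $e^{-cn}$. Therefore $\ell_f\le-c_3n/4$ throughout this range w.h.p.

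Combining the last two ranges with \eqref{loc} proves the following lemma.

\begin{lem}\label{local}
There is $\varepsilon_0>0$ such that, if $T^2\le\varepsilon_0n$, then w.h.p.\ every $\beta\in\mathcal B_f$ with $\ell_f(\beta)\ge0$ satisfies
\[
|\beta|\le b_*:=(8/\nu_0)\Lambda\sqrt{T/n}.
\]
\end{lem}

\subsection{Expansion of the difference}

Suppose that $\sqrt T\,b\le\delta_0$ for a small constant $\delta_0$. Then $|Y|\le\delta_0$ in all cells, and the intermediate value theorem shows that $\beta\in\mathcal B_f$ with $|\psi|\le\delta_0$. Expanding $\av{g(Y+\psi)}=1$ gives first $\psi=O(b^2)$ and then
\[
\psi=-a\sigma^2/2-g'''(0)\mu/6+O(b^4).
\]
Thus, with constants $a_1,a_2,a_3$ depending on $f$,
\[
\log\rho_\beta(I_k)=p_k+a_1y_k^3+a_2\mu_k+a_3\sigma_k^2y_k+O(y_k^4+b^4).
\]

Assume now that
\begin{equation}\label{reg}
T^2/n\to0,\qquad\text{or}\qquad T\to\infty\ \text{and}\ T^2\le\varepsilon_0n .
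\end{equation}
We decrease $\varepsilon_0$ so that Lemma~\ref{local} also applies to POQS and so that, by Lemma~\ref{sample}, $\sqrt T\,b_*\le\delta_0$ w.h.p. Put $\beta_0=Z/N$, which lies in the ball $b\le b_*$ w.h.p. On this ball, $|\sum\sigma_k^2y_k|\le b^3\Lambda\sqrt{nT}$, and \eqref{mom} bounds the fourth-order terms. Hence, uniformly on the ball,
\[
\ell_f(\beta)=\frac{|Z|^2}{2N}-\frac N2|\beta-\beta_0|^2+e_f(\beta)+O(\Lambda^4T^2/n),
\]
where
\[
e_f(\beta)=\frac{a-1}2\beta^\top\Delta\beta+a_1\sum_ky_k^3+a_2\sum_k\mu_k .
\]
Here and below, $O(\cdot)$ denotes a bound that holds w.h.p.\ with a nonrandom constant.

By \eqref{sg}, \eqref{mom} and H\"older's inequality, the gradient of $e_f$ on the ball has norm at most $C(\|\Delta\|b_*+nb_*^2)\le C\Lambda^2T$. Since $C\Lambda^2Tt-Nt^2/2\le C^2\Lambda^4T^2/(2N)$ for every $t$, and $\ell_f(0)=0$, Lemma~\ref{local} gives
\begin{equation}\label{max}
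\sup_{\mathcal B_f}\ell_f=\frac{|Z|^2}{2N}+e_f(\beta_0)+O(\Lambda^4T^2/n).
\end{equation}

It remains to evaluate $e_f(\beta_0)$, and for this we need only $T^2=O(n)$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\E_k$ for expectation over $I_k$ alone.

\emph{Cubic terms.} Let $T\ge3$ and $m_3=T^{-1}\sum_tx(\bi)_t^3$. The orbit average of a product of three coordinates of $x$ is $m_3$, $-m_3/(T-1)$ or $2m_3/\{(T-1)(T-2)\}$, according as one, two or three distinct coordinates occur. Hence, for $\theta,\eta\in H$,
\begin{equation}\label{third}
\av{(\theta^\top x)^2\eta^\top x}=\frac{T^2m_3}{(T-1)(T-2)}\sum_t\theta_t^2\eta_t .
\end{equation}
The coefficient is bounded. For $T=2$ the left side is zero.

Expand $\E Z_s^3Z_t^3$ for $s\ne t$. A term vanishes unless each observation in it occurs at least twice. A remaining term with three distinct observations contains the covariance $-\nu_1/T$ of two coordinates. Thus $|\E Z_s^3Z_t^3|\le C(n^3/T+n^2)$. Together with $\E Z_t^6\le Cn^3$, this gives
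\begin{equation}\label{cube}
\Bigl\|\sum_tZ_t^3\Bigr\|_2\le Cn^{3/2}\sqrt T .
\end{equation}

Let $\zeta_k=(Z-x_k)^\top x_k$. By \eqref{third} and \eqref{cube} for $n-1$ observations, $\sum_k\E_k\zeta_k^3=O_p(n^{5/2}\sqrt T)$. Put $\xi_k=\zeta_k^3-\E_k\zeta_k^3$, and let $\xi_k^{(j)}$ be the same quantity with observation $j\ne k$ deleted. From \eqref{sg}, $\|\zeta_k\|_p\le C_p\sqrt{nT}$ and $\|x_j^\top x_k\|_p\le C_p\sqrt T$. Therefore
\[
\|\xi_k\|_2\le C(nT)^{3/2},\qquad\|\xi_k-\xi_k^{(j)}\|_2\le CnT^{3/2}.
\]
Conditional centering gives $\E\xi_j\xi_k=\E(\xi_j-\xi_j^{(k)})(\xi_k-\xi_k^{(j)})$, so that $\E(\sum\xi_k)^2\le Cn^4T^3\le Cn^5T$. Finally, $Z^\top x_k-\zeta_k=|x_k|^2\le T$, and \eqref{mom} gives
\[
\sum_k|(Z^\top x_k)^3-\zeta_k^3|\le CT\sum_k\{(Z^\top x_k)^2+T^2\}=O(\Lambda^2n^2T^2).
\]
Dividing by $N^3$, and using \eqref{third} and \eqref{cube} for the $\mu_k$, we find that at $\beta=\beta_0$
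\begin{equation}\label{cub}
\Bigl|\sum_ky_k^3\Bigr|+\Bigl|\sum_k\mu_k\Bigr|=O_p(\sqrt{T/n})+O(\Lambda^2T^2/n).
\end{equation}

\emph{Quadratic term.} Write $Z^\top\Delta Z=\sum_{i,j,k}x_i^\top\Delta_kx_j$, and let
\[
Q=\sum_{i,j,k\ \mathrm{distinct}}x_i^\top\Delta_kx_j .
\]
We have $\E\Delta_k=0$, $\operatorname{tr}\Delta_k=0$ and $\Delta_kx_k=(T-2)s_k^2x_k$. Hence every term with at least two distinct indices has mean zero in each of its observations, given the others. Such terms are orthogonal when their sets of indices differ. The terms of $Q$ have $L^2$ norm at most $CT$, and those with exactly two distinct indices have $L^2$ norm at most $CT^{3/2}$. The terms with $i=j=k$ lie in $[0,T^2]$. It follows that $Q=O_p(n^{3/2}T)$ and
\begin{equation}\label{quad}
\beta_0^\top\Delta\beta_0=Q/N^2+O_p(\sqrt{T/n})+O(T^2/n).
\end{equation}

We apply \eqref{max} to $f$ and to POQS, for which $a=0$, and substitute in \eqref{R}. This proves the following lemma.

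\begin{lem}\label{expand}
Under \eqref{reg}, $R_f=aQ/N^2+O_p(\sqrt{T/n})+O(\Lambda^4T^2/n)$, where $Q/N^2=O_p(T/\sqrt n)$.
\end{lem}

\subsection{Limiting distribution}

Let $T\to\infty$ and $\tau^2=2n^3T^2\nu_1^2\nu_2$. We show that
\begin{equation}\label{clt}
Q/\tau\longrightarrow\mathcal N(0,1)\quad\text{in distribution},
\end{equation}
by the characteristic function form of Stein's method \citep{Ti}.

Write $Q=Q'+W+V$, where $Q'$ does not involve $I_n$ and
\[
W=\sum_{\substack{i,j<n\\ i\ne j}}x_i^\top\Delta_nx_j,\qquad V=2\eta^\top x_n,\qquad\eta=\sum_{\substack{j,k<n\\ j\ne k}}\Delta_kx_j .
\]
With $\theta=Z-x_n$, we have $W=\theta^\top\Delta_n\theta-W_0$, where $W_0=\sum_{i<n}x_i^\top\Delta_nx_i$. Given $I_n$, the summands of $W_0$ are independent and centered. Also $\E|\Delta_kx_j|^2\le CT^2$ for $j\neq k$. From \eqref{sg} and orthogonality,
\[
\|W_0\|_4\le C\sqrt n\,T,\qquad\|W\|_4\le CnT,\qquad\E|\eta|^2\le Cn^2T^2,\qquad\|V\|_2\le CnT .
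\]

Let $m_{22}$, $m_{211}$ and $m_{1111}$ be the mixed moments, on an orbit, of distinct coordinates of $x$ with the indicated exponents. Expanding with $\sum_t\theta_t=0$ gives
\[
\av{(\theta^\top x)^4}=3(m_{22}-2m_{211}+m_{1111})|\theta|^4+\alpha\sum_t\theta_t^4,\qquad|\alpha|\le C .
\]
Sampling four coordinates with and without replacement differs by at most $6/T$ in total variation. Hence $m_{22}-s^4$, $m_{211}$ and $m_{1111}$ are all at most $C/T$ in absolute value. Together with \eqref{third}, this yields
\[
\bigl|\E_n(\theta^\top\Delta_n\theta)^2-2\nu_2|\theta|^4\bigr|\le C\Bigl(\frac{|\theta|^4}T+\sum_t\theta_t^4\Bigr),
\qquad
\bigl|\E_n\{(\theta^\top\Delta_n\theta)V\}\bigr|\le C|\eta|\Bigl(\sum_t\theta_t^4\Bigr)^{1/2}.
\]
Now $\E\sum_t\theta_t^4\le Cn^2T$, and \eqref{Z} applies to $\theta$. The terms involving $W_0$ have $L^1$ norm at most $Cn^{3/2}T^2$. Since $\nu_2\ge\nu_0^2$, we conclude that
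\[
n\tau^{-2}\E_n\{W(W+V)\}\to1\quad\text{in }L^1 .
\]

Let $\varphi(t)=\E e^{\mathrm itQ/\tau}$. By symmetry among the observations, $\varphi'(t)=\mathrm in\tau^{-1}\E(We^{\mathrm itQ/\tau})$. We use $\E_nW=0$ and $|e^{\mathrm iz}-1-\mathrm iz|\le C|z|^{3/2}$ with $z=t(W+V)/\tau$. For bounded $t$, the resulting error is at most a constant times
\[
n\tau^{-5/2}\|W\|_4\|W+V\|_2^{3/2}\le Cn^{-1/4}.
\]
Since also $\|W+V\|_2/\tau\to0$, we obtain
\[
\varphi'(t)=-t\,\E e^{\mathrm itQ'/\tau}+o(1)=-t\varphi(t)+o(1),
\]
uniformly on bounded intervals. Hence $\varphi(t)\to e^{-t^2/2}$, which is \eqref{clt}.

If $T\to\infty$ and $T^2/n\to0$, both remainders in Lemma~\ref{expand} are $o_p(T/\sqrt n)$. If instead $T^2/n\to\varepsilon\in(0,\varepsilon_0)$, they are w.h.p.\ bounded by a constant, while $\tau/(n\nu_1)^2$ is bounded away from zero. For $a\ne0$, the normal limit then makes $aQ/N^2$ exceed any given constant with probability bounded away from zero. We have thus proved the main theorem.

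\begin{thm}\label{main}
Let $r$, the scores and $f$ be fixed as in Section~\ref{model}. Consider any sequence of completely symmetric distributions on $r^T$ tables, $T=T_n\ge2$, that satisfies \eqref{nd}.
\begin{enumerate}
\item[(i)] If $T^2/n\to0$, then
\[
G^2(\mathrm S)=G^2(\mathrm{OQS}[f])+G^2(\mathrm{ME})+O_p(T/\sqrt n).
\]
\item[(ii)] If in addition $T\to\infty$, then
\[
\frac{\nu_1\sqrt n}{T\sqrt{2\nu_2}}\,R_f\longrightarrow\mathcal N\Bigl(0,\Bigl\{\frac{f'''(1)}{f''(1)}\Bigr\}^2\Bigr)\quad\text{in distribution}.
\]
\item[(iii)] If $f'''(1)\ne0$, there is $\varepsilon_0>0$, depending only on $r$, the scores, $f$ and $\nu_0$, such that $\liminf\Pr(R_f>1)>0$ whenever $T^2/n\to\varepsilon\in(0,\varepsilon_0)$.
\end{enumerate}
\end{thm}

For fixed $T$ and $\pi$, part (i) is \eqref{old} with the rate $n^{-1/2}$. Part (iii) shows that, when $f'''(1)\neq0$, the condition $T=o(\sqrt n)$ for separability cannot be weakened to $T\le c\sqrt n$, however small $c$ is.

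\subsection{Threshold for the OQS model}

Let $f(x)=x\log x$. Then $\mathcal B_f=H$ and $\ell_f(\beta)=\beta^\top Z-\sum_k\log\av{e^Y}_k$, where $\av{\cdot}_k$ refers to the orbit of $I_k$. Suppose that $T^2/n$ does not tend to zero, and pass to a subsequence on which $T^2/n\to\varepsilon\in(0,\infty]$.

On $\mathcal B_{\mathrm P}$ we have $|y_k|<1$, so that
\begin{equation}\label{log}
\log(1+y_k)\le y_k-y_k^2/2+y_k^3/3\le y_k-y_k^2/6 .
\end{equation}
If $T=o(n)$, Lemma~\ref{sample} gives $\sum y_k^2\ge(N-\|\Delta\|)b^2\ge cnb^2$ w.h.p., and hence
\begin{equation}\label{pb}
\ell_{\mathrm P}(\beta)\le\beta^\top Z-cnb^2 .
\end{equation}

First let $\varepsilon<\infty$. By \eqref{pb}, only $b\le C\sqrt{T/n}$ matters for $\sup\ell_{\mathrm P}$. The first inequality in \eqref{log} and the gradient bound used for \eqref{max} give, w.h.p.,
\[
\sup\ell_{\mathrm P}\le\frac{|Z|^2}{2N}-\frac12\beta_0^\top\Delta\beta_0+\frac13\sum_k(\beta_0^\top x_k)^3+C .
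\]
For $b\le1$, \eqref{sg} gives $\av{Y^4e^{|Y|}}\le Cb^4$, and thus $|\log\av{e^Y}-\sigma^2/2-\mu/6|\le Cb^4$. Evaluating at $\beta_0$, we get w.h.p.
\[
\sup\ell_f\ge\frac{|Z|^2}{2N}-\frac16\sum_k\mu_k-C .
\]
By \eqref{R}, \eqref{cub} and \eqref{quad}, $R_f\ge Q/N^2-C$ w.h.p. It follows from \eqref{clt} that $\liminf\Pr(R_f>1)>0$ along the subsequence.

Next let $\varepsilon=\infty$. By \eqref{sg}, $\ell_f(\beta)\ge\beta^\top Z-nb^2/4$. Hence, by \eqref{Z},
\[
\sup\ell_f\ge|Z|^2/n\ge\nu_0T/2\quad\text{w.h.p.}
\]
We claim that $\sup\ell_{\mathrm P}=o_p(T)$. It suffices to treat subsequences of two kinds.

If $T>n^{2/3}$, then $|\beta|_1<2$ and \eqref{sg} give
\[
\sup\ell_{\mathrm P}\le2\max_t|Z_t|=O_p(\sqrt{n\log T})=o_p(T).
\]
If $T\le n^{2/3}$, put $\lambda=(T/\sqrt n)^{1/2}\to\infty$, and let $Z'$ retain only the coordinates of $Z$ that exceed $\lambda\sqrt n$ in absolute value. Since $\E Z_t^4\le Cn^2$, we have $\E|Z'|^2\le CnT/\lambda^2$. On $\mathcal B_{\mathrm P}$, $\beta^\top Z\le2\lambda\sqrt n+b|Z'|$. Thus \eqref{pb} gives
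\[
\sup\ell_{\mathrm P}\le2\lambda\sqrt n+C|Z'|^2/n=O_p(T/\lambda).
\]
This proves the claim, and so $R_f\ge\nu_0T/2$ w.h.p. With Theorem~\ref{main}(i), we arrive at the following theorem.

\begin{thm}\label{sharp}
For any sequence of distributions as in Theorem~\ref{main},
\[
G^2(\mathrm S)=G^2(\mathrm{OQS})+G^2(\mathrm{ME})+o_p(1)\quad\text{if and only if}\quad T^2/n\to0 .
\]
If $T^2/n\to\infty$, then $G^2(\mathrm S)-G^2(\mathrm{OQS})-G^2(\mathrm{ME})\ge\nu_0T/2$ with probability tending to one.
\end{thm}

\section{Empirical studies}\label{emp}

Table~\ref{tab} lists the values reported by \citet{OTa} for two $3\times3\times3$ tables. The models have not been refitted here.

\begin{table}[htbp]
\centering
\caption{Reported values of $G^2$ and the resulting differences $R_f$}\label{tab}
\vspace{2mm}
\begin{tabular}{lrrrrrrr}
\toprule
Data & S & OQS & POQS & ME & MH & $R_f$ (OQS) & $R_f$ (POQS)\\
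\midrule
Dysmenorrhea & 69.00 & 10.35 & 24.19 & 44.81 & 46.28 & 13.84 & 0.00\\
Government spending & 49.47 & 24.32 & 23.40 & 26.07 & 38.21 & $-0.92$ & 0.00\\
\bottomrule
\end{tabular}
\end{table}

The S model fits neither table, and the first has empty cells. The zeros in the last column are therefore not explained by \eqref{old}, but they follow from Theorem~\ref{exact}. That theorem also gives the statistic for Pearsonian quasi-symmetry as $G^2(\mathrm S)-G^2(\mathrm{MH})$. The reported values yield $22.72$ and $11.26$, each with 13 degrees of freedom.

\section{Concluding remarks with discussions}\label{fin}

We have strengthened the separability theorem \eqref{old} in two directions. For POQS it is an identity, valid for all data, and with at least three distinct scores no other OQS$[f]$ model is separable at every distribution. Under symmetry, all smooth OQS$[f]$ models remain separable for $T=o(\sqrt n)$, that is, for tables with $\exp\{o(\sqrt n)\}$ cells. For the OQS model this range is exact.

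In a sparse table, $G^2(\mathrm S)$ and $G^2(\mathrm{OQS}[f])$ need not be close to their usual chi-squared distributions, and Theorem~\ref{main} does not assert that they are. It shows that their difference, the conditional statistic for ME given OQS$[f]$, agrees asymptotically with the unconditional statistic $G^2(\mathrm{ME})$.

Two questions are not settled here. For $f'''(1)\ne0$ other than the Kullback--Leibler case, failure of separability has been proved only when $T^2/n$ has a small positive limit. For non-Pearsonian $f$ with $f'''(1)=0$, the limit in Theorem~\ref{main}(ii) is degenerate, and the exact order of $R_f$ remains to be found.

\end{document}
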